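\documentclass[aps,pra,10pt,onecolumn,letterpaper]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The query complexity of optimal and thermal quantum measurements\\ with more than two outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given block-encodings of their defining matrices, the optimal binary
measurement and the pretty good measurement can be performed efficiently on a
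quantum computer. We determine what it costs to perform an optimal measurement
with more outcomes. For any fixed number $r\geq5$ of outcomes, the number of
queries needed to come within $\eps$ of the optimum, uniformly in the
dimension, is $2^{\Theta(1/\sqrt{\eps})}$. Three outcomes already require
$2^{\Omega(\eps^{-1/6})}$ queries, and a polynomial-time algorithm for three
outcomes would break every injective one-way function. We also settle, in this
access model, the problem of implementing the softmin thermal measurements of
Liu and Wilde. At inverse temperature $\beta$, we implement them with average
error $\delta$ using $(2/\delta)^{O(\sqrt{\beta})}$ queries in every
dimension, and we show that the exponent $\sqrt{\beta}$ is optimal for
$r\geq5$. For error in diamond norm, no dimension-independent algorithm exists:
with nine outcomes and at a constant temperature, the query complexity is
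exponential in the number of qubits.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Background}

The basic problem of quantum statistical inference is to choose the measurement
that minimizes an expected cost, such as the probability of misidentifying a
state~\cite{Helstrom1976,Holevo1973,YKL1975}. With two outcomes, the solution
is a spectral projection of one matrix, and quantum singular value
transformation (QSVT)~\cite{GSLW2019} turns it into an efficient circuit. With
three or more outcomes, the solution is known only as the optimizer of a
semidefinite program. The usual substitute is the pretty good
measurement~\cite{Belavkin1975,HW1994}. It has a quantum
algorithm~\cite{GLMQW2022}, but its error probability is only guaranteed to be
within a factor of two of the optimum~\cite{BK2002}.

Liu and Wilde have proposed a thermodynamic route to the optimum. In the binary
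case they introduced Fermi--Dirac thermal measurements, which become optimal as
the temperature goes to zero, and they gave a quantum algorithm for
them~\cite{LW2026a}. Starting from the minimum change principle
of~\cite{Bai2025}, they then found the counterpart with many outcomes, the
\emph{softmin thermal measurement}~\cite{LW2026b}. For Hamiltonians
$H_1,\ldots,H_r$ and inverse temperature $\beta$, it is
\begin{equation}
M_x^\star=e^{-\beta(H_x+A^\star)},\qquad\sum_{x=1}^rM_x^\star=I,
\label{eq:softmin}
\end{equation}
where the second equation determines the Hermitian matrix $A^\star$. There is
no formula for $A^\star$ in general, and Ref.~\cite{LW2026b} identifies the
implementation of~\eqref{eq:softmin} as a main open problem. Behind this
problem lies a broader one. Can a quantum computer efficiently perform a nearly
optimal measurement, thermal or not, when there are more than two hypotheses?

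Earlier work leaves this question open. Quantum semidefinite programming
solvers apply to state discrimination~\cite{vAG2019}, and so do classical
iterations~\cite{JRF2002}, but their cost is polynomial in the dimension.
Reweighted pretty good measurements have improved
guarantees~\cite{LZJ2026}, but they do not approach the optimum in general.
If one is given only circuits that prepare the states, then even binary
discrimination is cryptographically hard~\cite{BCQ2023}. That kind of hardness
is absent when one has well-normalized block-encodings, as we assume here, and
so it says nothing about the role of the number of outcomes.

\subsection{Summary of contributions}

Our main result (Theorem~\ref{thm:optimal}) is that, for every fixed $r\geq5$,
the dimension-independent query complexity of an $\eps$-optimal measurement is
\begin{equation}
2^{\Theta(1/\sqrt{\eps})}.
\end{equation}
The upper bound holds for all $r$. For $r=3,4$ we prove the lower bound
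$2^{\Omega(\eps^{-1/6})}$, and we do not determine the exact exponent. Thus the
complexity is polynomial in $1/\eps$ if and only if $r=2$.

For the softmin thermal measurement, we give an algorithm with average error
$\delta$ that makes $(2/\delta)^{O(\sqrt\beta)}$ queries, and we prove a lower
bound with the same dependence on $\beta$ for $r\geq5$
(Theorem~\ref{thm:softmin}). The average cannot be replaced by a worst case
over input states. In infinite dimensions, Eq.~\eqref{eq:softmin} can have
several solutions at a constant temperature, and this forces $d^{\Omega(1)}$
queries in dimension $d$ (Theorem~\ref{thm:diamond}). Finally, the hardness of
optimal measurements persists when the block-encodings are explicit circuits,
provided that injective one-way functions exist (Theorem~\ref{thm:crypto}).

The algorithm has two parts. The first is an iteration that reaches the optimum
in $O(1/\sqrt\eps)$ steps. It uses Nesterov's smoothing and
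acceleration~\cite{Nesterov2005,Tseng2008}, restarted at decreasing
temperatures as in~\cite{GPS2012}, together with an error bound specific to
measurements. The second part compiles the iteration at a constant
multiplicative cost per step, by means of the linearization trick of free
probability~\cite{HT2005,HMS2018}. Related ways of composing quantum
subroutines are provided by transducers~\cite{BJY2024} and by multivariate
quantum signal processing~\cite{Low2026}.

For the lower bounds, we force every nearly optimal measurement to compute
individual Fourier coefficients of a hidden function. Such coefficients are
hard to evaluate, although it is easy to prepare a state that has them as
amplitudes~\cite{Aaronson2010}; see~\cite{Somma2025} for other separations
between states and block-encodings. We write the Fourier transform as a linear
system with a clock, as in~\cite{HHL2009}, and we encode the system in the
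relative position of five subspaces. The number five is suggested by the
classical fact that four subspaces can be classified~\cite{GP1972}, whereas
five can encode arbitrary matrix problems.

\subsection{Paper organization}

Section~\ref{sec:results} defines the model and states the four theorems.
Section~\ref{sec:algorithm} gives the algorithm, and
Section~\ref{sec:lower} gives the matching lower bounds.
Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the
appendices.

\section{Implementing measurements from block-encodings}
\label{sec:results}

\subsection{Access model}

The number $r\geq2$ of outcomes is fixed. The letters $C$ and $c$, and all
asymptotic notation, refer to positive constants that depend at most on $r$ and
may change from line to line. We write $\tr$ for the trace \emph{divided by the
dimension}, $\|X\|_p\coloneqq(\tr|X|^p)^{1/p}$ for $p=1,2$, and $\|X\|$ for the
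operator norm.

An \emph{instance} is a tuple of $d\times d$ Hermitian matrices
$H_1,\ldots,H_r$ with $\|H_x\|\leq1$. It is presented through block-encodings,
that is, unitaries $O_x$ with
$(\langle0|\otimes I)O_x(|0\rangle\otimes I)=H_x$. An algorithm is a circuit
that acts on a $d$-dimensional input system and on ancillas, and outputs a
label $x$. A \emph{query} is a controlled application of some $O_x$ or
$O_x^\dagger$. The other gates are arbitrary but independent of the oracles.
The algorithm thereby implements a positive operator-valued measure (POVM)
$M=(M_x)_x$ on its input.

We use the following facts from~\cite{GSLW2019}. Block-encodings can be
multiplied and linearly combined, the latter with normalization equal to the
$\ell_1$ norm of the coefficients. With $\poly(\kappa,\log(1/\xi))$ uses of a
block-encoding of $X$, one can block-encode each of the following to error
$\xi$: $X^{-1}/(C\kappa)$, if $\|X^{-1}\|\leq\kappa$; $\sqrt X/C$, if
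$X\geq I/\kappa$; and $\kappa X$, if $\|\kappa X\|\leq3/4$. An isometry that is
block-encoded with constant normalization can be applied by oblivious amplitude
amplification. Finally, an error $\xi$ in $X$ changes a degree-$m$ singular
value transformation by $O(m\sqrt\xi)$.

\subsection{Optimal measurements}

The energy of a POVM is
\begin{equation}
E(M)\coloneqq\sum_{x}\tr[H_xM_x].
\end{equation}
We call $M$ \emph{$\eps$-optimal} if $E(M)\leq\min_{M'}E(M')+\eps$. Let
$Q_r(\eps)$ be the least $T$ such that, for every $d$ and every size of the
oracles' ancilla register, some $T$-query algorithm implements an
$\eps$-optimal POVM on all instances.

This is a state discrimination problem. Set
$p(x)\rho_x\coloneqq(2I-H_x)/(\lambda d)$, where $\lambda\in[r,3r]$ normalizes
the ensemble. The success probability of $M$ is then $(2-E(M))/\lambda$, so $M$
is $\eps$-optimal exactly when its success probability is within $\eps/\lambda$
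of the best possible. All eigenvalues of these states lie in $[1/(3d),3/d]$.
Their pretty good measurement therefore costs only $\poly\log(1/\eps)$ queries
at precision $\eps$. Also $Q_2(\eps)=O(\eps^{-1}\log(1/\eps))$, by applying an
approximate sign function to $H_1-H_2$.

\begin{thm}
\label{thm:optimal}
As $\eps\to0$,
\begin{align}
Q_r(\eps)&=2^{\Theta(\eps^{-1/2})}&&\text{for }r\geq5,\\
2^{\Omega(\eps^{-1/6})}\leq Q_r(\eps)&\leq2^{O(\eps^{-1/2})}&&\text{for }r=3,4.
\end{align}
\end{thm}

\begin{proof}
See Sections~\ref{subsec:upper} and~\ref{subsec:lower}.
\end{proof}

\subsection{Softmin thermal measurements}

By \cite[Theorems~1 and~6]{LW2026b}, Eq.~\eqref{eq:softmin} has exactly one
Hermitian solution $A^\star$, and $M^\star$ minimizes
$E(M)+\beta^{-1}\sum_x\tr[M_x\ln M_x]$ over POVMs. The sum lies in
$[-\ln r,0]$, and so
\begin{equation}
M^\star\text{ is }(\beta^{-1}\ln r)\text{-optimal}.\label{eq:softmin-good}
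\end{equation}
The \emph{average error} of a POVM $M$ is $\sum_x\|M_x-M_x^\star\|_1$. This is
the trace-norm distance between the Choi states of the two measurement
channels, which, up to transposition, are the reverse processes
of~\cite{LW2026b} for the maximally mixed reference state. Define
$Q_r(\beta,\delta)$ in the same way as $Q_r(\eps)$, now requiring average error
at most $\delta$.

\begin{thm}
\label{thm:softmin}
For all $\beta\geq1$ and $\delta\in(0,1]$,
\begin{equation}
Q_r(\beta,\delta)\leq(2/\delta)^{O(\sqrt\beta)}.
\end{equation}
For $r\geq5$, there is a constant $\delta_0>0$ such that
$Q_r(\beta,\delta_0)=2^{\Theta(\sqrt\beta)}$ as $\beta\to\infty$. For $r=3,4$,
we have $Q_r(\beta,1/\beta)\geq2^{\Omega(\beta^{1/6})}$.
\end{thm}

\begin{proof}
See Sections~\ref{subsec:upper} and~\ref{subsec:lower}.
\end{proof}

At any fixed temperature, the cost is thus polynomial in $1/\delta$ and
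independent of $d$. This fails if accuracy is required on every input state.

\begin{thm}
\label{thm:diamond}
Let $r=9$. There are constants $\beta_1,\delta_1>0$ such that, for every
$\beta\geq\beta_1$, any algorithm that implements the measurement channel of
$M^\star$ to diamond-norm error $\delta_1$ on all $d$-dimensional instances
makes $\Omega(d^{1/5})$ queries.
\end{thm}

\begin{proof}
See Appendix~\ref{app:diamond}.
\end{proof}

\subsection{Hardness without oracles}

\begin{thm}
\label{thm:crypto}
Let $r\geq3$. Suppose that a quantum algorithm, given $\eps$ and descriptions
of circuits that block-encode an instance, implements an $\eps$-optimal POVM in
time polynomial in $1/\eps$ and the description length. Then every injective
function computable in classical polynomial time can be inverted in quantum
polynomial time, with inverse-polynomial probability over a uniformly random
input.
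\end{thm}

\begin{proof}
See Appendix~\ref{app:crypto}.
\end{proof}

By~\eqref{eq:softmin-good}, the same conclusion follows from an implementation
of softmin thermal measurements in time polynomial in $\beta$, $1/\delta$, and
the description length.

\section{Quantum algorithm}
\label{sec:algorithm}

\subsection{An accelerated iteration}

We first cap the exponential. Fix a smooth $\theta:\mathbb R\to[0,1]$ that
equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$, and set
\begin{equation}
\varphi(y)\coloneqq\exp\!\left(-\int_0^y\theta(t)\,dt\right).
\end{equation}
Then $\varphi(y)=e^{-y}$ for $y\geq0$. For all $y$ we have
$0<\varphi(y)\leq\min\{e^{-y},2\}$ and $-2\leq\varphi'(y)\leq0$.

A \emph{stage} takes a Hermitian matrix $A$ and a number $b\in[1,\beta]$. Let
$k\coloneqq\lceil K\sqrt b\rceil$, where $K$ is a large constant. Starting from
$X_0=Y_0=A$, the stage performs the following steps for $i=0,\ldots,k-1$:
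\begin{equation}
\begin{aligned}
F_x^i&\coloneqq\varphi(b(H_x+Y_i)),\\
X_{i+1}&\coloneqq Y_i-\frac{i+1}{2rb(i+2)}\Big(I-\sum_xF_x^i\Big),\\
Y_{i+1}&\coloneqq X_{i+1}+\frac{i}{i+3}(X_{i+1}-X_i).
\end{aligned}
\label{eq:step}
\end{equation}
With the weights $\lambda_i\coloneqq2(i+1)/(k(k+1))$, it returns
\begin{equation}
F_x\coloneqq\sum_i\lambda_iF_x^i,\qquad
A'\coloneqq-\sum_{i,x}\lambda_i\left(\frac{H_xF_x^i+F_x^iH_x}{2}
+\frac1\beta F_x^i\ln F_x^i\right).
\label{eq:restart}
\end{equation}
We begin with $A=0$ and run stages $j=0,1,\ldots,J$ with
$b=\min\{2^j,\beta\}$, passing the matrix $A'$ of each stage to the next. From
the output of the last stage, we form
\begin{equation}
G\coloneqq2\Big(I+\sum_xF_x\Big)^{-1},\qquad
M_x\coloneqq GF_xG+\frac1r(G-I)^2.\label{eq:round}
\end{equation}
This is a POVM, because $G(\sum_xF_x)G=2G-G^2$.

\begin{prop}
\label{prop:iteration}
Let $\beta\geq1$ and $\delta\in(0,1]$. For a suitable
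$J=\lceil\log_2\beta\rceil+O(\log(2/\delta))$, the POVM in~\eqref{eq:round} has
average error at most $\delta$ and is $(C/\beta)$-optimal. The total number of
steps is $O(\sqrt\beta\log(2/\delta))$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:iteration}.
\end{proof}

\subsection{Compiling nested matrix functions}

Applying QSVT separately at each step would multiply the cost by a growing
factor each time, and this would spoil the exponent. We instead express the
entire iteration through the inverse of a single matrix.

Fix a finite set of smooth real functions whose derivatives are Schwartz
functions, and call them \emph{activations}. A \emph{network} is a finite
directed acyclic graph whose inputs are $I,H_1,\ldots,H_r$. Every other node is
either an activation applied to an earlier node, or a real linear combination
of earlier nodes whose coefficients have $\ell_1$ norm at most $2$. The depth
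is the length of the longest path.

\begin{lem}
\label{lem:network}
Let $X$ be a node of a network of depth $D$, and suppose that $\|X\|\leq2$ on
all instances. For $\xi\in(0,1/8]$, one can block-encode $X/4$ to error $\xi$
with $(2^D/\xi)^{O(1)}$ queries. The implied constant depends only on $r$ and
the activations.
\end{lem}

\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:optimal} and~\ref{thm:softmin}}
\label{subsec:upper}

Take as activations $\varphi$, $\varphi\ln\varphi$, and a compactly supported
smooth function equal to $y^2$ on $[-3,3]$. The last one produces the products
in~\eqref{eq:restart}, since $2(HF+FH)=(H+F)^2-(H-F)^2$. In the variables
$bH_x$, $bX_i$, and $bY_i$, all coefficients in~\eqref{eq:step} are bounded, so
each step has constant depth. Multiplication by $b$ at the start of a stage has
depth $O(\log2b)$. Hence the final matrices $F_x$ are nodes of a network of
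depth $D=O(\sqrt\beta\log(2/\delta))$, and $0\leq F_x\leq2I$.

Let $\gamma\coloneqq c\delta/\beta$. Given block-encodings of the $F_x/4$, the
facts in Section~\ref{sec:results} allow us to block-encode~\eqref{eq:round}
and to apply the isometry
\begin{equation}
\sum_x|x\rangle\otimes\sqrt{(1-\gamma)M_x+\gamma I/r}
\end{equation}
to error $\gamma$. This takes $\poly(1/\gamma)$ uses and tolerates an error
$\xi=\poly(\gamma)$ in the $F_x$. Measuring $x$ implements a POVM whose
elements are within $O(\gamma)$ of the $M_x$ in operator norm. By
Lemma~\ref{lem:network}, the number of queries is
$2^{O(D)}\poly(\beta/\delta)=(2/\delta)^{O(\sqrt\beta)}$.
Proposition~\ref{prop:iteration}, applied with $\delta/2$, now gives the upper
bound in Theorem~\ref{thm:softmin}. Taking $\delta=1$ and $\beta=C/\eps$ gives
the upper bound in Theorem~\ref{thm:optimal}. \qed

\section{Query lower bounds}
\label{sec:lower}

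\subsection{The Fourier transform as a system of five subspaces}

Let $n,k\in\mathbb N$, and let $Z=(Z(s))_{s\in\{0,1\}^n}$ be a family of real
symmetric $k\times k$ matrices. For $l=1,\ldots,3n$, let $U_l$ act on the index
$s$ as the Hadamard transform of bit $l-n$ if $n<l\leq2n$, and as the identity
otherwise. Set
\begin{equation}
Z_l\coloneqq U_l\cdots U_1Z,\qquad
\widehat Z(s)\coloneqq Z_{2n}(s)=2^{-n/2}\sum_{s'}(-1)^{s\cdot s'}Z(s'),\qquad
w(Z)\coloneqq2^{-n}\sum_s\tr[Z(s)^2].
\end{equation}
We call $Z$ \emph{flat} if $\|Z_l(s)\|\leq10$ for all $l$ and $s$.

Let $\mathcal K\coloneqq\mathbb C^{3n}\otimes\mathbb C^{2^n}\otimes\mathbb C^k$.
For an operator $V$ on $\mathcal K$, we denote its diagonal $k\times k$ blocks
by $V_l(s)$. Let $\Xi$ be the block-diagonal operator with $\Xi_l(s)=Z(s)/n$
for $l\leq n$ and $\Xi_l(s)=0$ for $l>n$. Each block of $\Xi$ involves only one
$Z(s)$. The next lemma says that decomposing $\Xi$ along five fixed subspaces
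nevertheless reveals $\widehat Z$.

\begin{lem}
\label{lem:five}
There are a space $\mathcal H\supset\mathcal K$ of dimension
$10\dim\mathcal K$, projections $P_1,\ldots,P_5$ on $\mathcal H$, and a
contraction $\Gamma:\mathcal H\to\mathcal K$, all independent of $Z$, with the
following properties. Extend $\Xi$ by zero to $\mathcal H$, and define the
score of an operator $Y$ on $\mathcal H$ as
\begin{equation}
\score(Y)\coloneqq\frac1{n2^n}\sum_{l>2n}\sum_s
\re\tr\!\big[\widehat Z(s)\,(\Gamma Y\Gamma^\dagger)_l(s)\big].\label{eq:score}
\end{equation}
If $Z$ is flat, then:
\begin{enumerate}
\item[(i)] $\Xi=\sum_{i=1}^5X_i$ for some Hermitian $X_i=P_iX_iP_i$ with
$\|X_i\|\leq C$.
\item[(ii)] For all operators $Y_i=P_iY_iP_i$, Hermitian or not,
$|\score(Y_1)-w(Z)|\leq Cn\|\sum_iY_i-\Xi\|_1$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\subsection{From subspaces to measurements}

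\begin{prop}
\label{prop:reduction}
Let $\rho\in(0,1/2]$. Let either $r=5$ and $\eps=\rho^2$, or $r=3$ and
$\eps=\rho^6$. To every $Z$ with $\max_s\|Z(s)\|\leq10$, one can associate an
instance $(H_x)_x$ of dimension $O(nk2^n)$ and a matrix $B$ such that the
following hold.
\begin{enumerate}
\item[(i)] The matrices $B/4$ and $H_x$ have block-encodings consisting of
unitaries independent of $Z$ and $O(\log(1/\rho))$ calls to a block-encoding of
$n\Xi/10$.
\item[(ii)] There is an affine map $\mathcal Y$, independent of $Z$, such that
$Y\coloneqq\mathcal Y(BM_1B^\dagger)$ satisfies $\|Y\|\leq C/\rho^2$ for every
POVM $M$. If $Z$ is flat and $M$ is $\eps$-optimal, then
\begin{equation}
|\score(Y)-w(Z)|\leq Cn\rho.
\end{equation}
\item[(iii)] If $r=5$, the map $M_1\mapsto Y$ is $C$-Lipschitz for
$\|\cdot\|_1$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

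Both cases extend to larger $r$ by repeating the last Hamiltonian. Indeed,
merging the repeated outcomes changes neither the energy nor $M_1$.

\subsection{Lower bounds in Theorems~\ref{thm:optimal} and~\ref{thm:softmin}}
\label{subsec:lower}

Take $k=n$ and $Z(s)_{ij}\coloneqq z_{ij}(s)/\sqrt k$, where the
$z_{ij}(s)=z_{ji}(s)$ are independent uniform signs for $i\leq j$. Then
$w(Z)=1$. For a real unit vector $v$, the number $v^TZ_l(s)v$ is a linear
combination of the signs whose squared coefficients sum to at most $2/k$. By
Hoeffding's inequality, its modulus exceeds $5$ with probability at most
$2e^{-25k/4}$. The unit sphere has a $1/4$-net of size at most $9^k$, and the
norm of a symmetric matrix is at most twice the largest modulus of its
quadratic form on this net~\cite[Chapter~4]{Vershynin2018}. Therefore
\begin{equation}
\Pr[Z\text{ is not flat}]\leq(n+1)2^n\cdot9^n\cdot2e^{-25n/4}\leq2^{-n}.
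\label{eq:flat}
\end{equation}

Apply Proposition~\ref{prop:reduction} with $\rho=c/n$, where $c$ is so small
that $Cn\rho\leq1/4$. To define the instance for every $z$, we replace each
$Z(s)$ of norm greater than $10$ by zero when forming $\Xi$. We keep the
original $\widehat Z$ in~\eqref{eq:score}. Suppose that a $T$-query algorithm
implements an $\eps$-optimal POVM, and let $Y=Y(z)$ be the resulting operator.
Then
\begin{equation}
\score(Y)\geq1/2\quad\text{whenever $Z$ is flat}.\label{eq:high-score}
\end{equation}
For every $z$, the Cauchy--Schwarz inequality and Parseval's identity give
$|\score(Y)|\leq\|Y\|\leq Cn^2$. With~\eqref{eq:flat}, this yields
$\mathbb E\score(Y)\geq1/4$ for large $n$.

We bound the same expectation from above by the polynomial
method~\cite{Beals2001}. Block-encode $n\Xi/10$ by dilating each of its blocks
separately. Every entry of this unitary depends on at most $k^2$ signs. Hence
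the entries of $M_1$, of $B$, and of $Y$ are polynomials in $z$ of degree at
most $m=(T+1)\poly(n)$. A real polynomial $f$ of degree at most $m$ on a cube
$\{\pm1\}^N$ satisfies
\begin{equation}
\sum_{a=1}^N\big|\mathbb E[z_af(z)]\big|\leq m\max_z|f(z)|.\label{eq:level-one}
\end{equation}
To see this, let $\sigma$ be the vector of signs of the expectations on the
left. The multilinear extension of $f$ is bounded by $\max|f|$ on $[-1,1]^N$,
and the left side is the derivative of $t\mapsto f(t\sigma)$ at zero. So
Bernstein's inequality gives~\eqref{eq:level-one}.

Each entry of $\widehat Z(s)$ is a combination of distinct signs with
coefficients $\pm(k2^n)^{-1/2}$. Applying~\eqref{eq:level-one} to the real
parts of the entries of $\Gamma Y\Gamma^\dagger$, we obtain
\begin{equation}
\frac14\leq\mathbb E\score(Y)\leq\sqrt k\,2^{-n/2}\cdot m\cdot Cn^2,
\qquad\text{and so}\qquad T+1\geq\frac{2^{n/2}}{\poly(n)}.\label{eq:T-bound}
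\end{equation}
Here $\eps=(c/n)^2$ for $r\geq5$, and $\eps=(c/n)^6$ for $r\geq3$. Since
$Q_r$ is monotone, this proves the lower bounds in Theorem~\ref{thm:optimal}.

For Theorem~\ref{thm:softmin} with $r\geq5$, take the largest $n$ such that
$(c/n)^2\geq\beta^{-1}\ln r$. By~\eqref{eq:softmin-good}, the POVM $M^\star$
has score at least $3/4$ when $Z$ is flat. For flat $Z$, the definition
in~\eqref{eq:score} gives $|\score(Y)-\score(Y')|\leq C\|Y-Y'\|_1$. By
Proposition~\ref{prop:reduction}(iii), every POVM whose average error is below
a small constant $\delta_0$ therefore satisfies~\eqref{eq:high-score}, and
\eqref{eq:T-bound} follows with $n=\Theta(\sqrt\beta)$. For $r=3,4$, a POVM
with average error at most $1/\beta$ is $\beta^{-1}(1+\ln r)$-optimal, and
Theorem~\ref{thm:optimal} applies. \qed

\begin{rem}
The hard instances act on $n+O(\log n)$ qubits. In terms of the dimension,
accuracy $c/\log^2d$ with five outcomes, or $c/\log^6d$ with three, already
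requires $\sqrt d/\poly\log d$ queries.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

The efficiency of the optimal binary measurement and of the pretty good
measurement does not extend to optimal measurements with more outcomes. The
operator $A^\star$ in~\eqref{eq:softmin} can be handled at a cost independent
of the dimension, but for $r\geq5$ this cost is exponential in $\sqrt\beta$.
No other family of nearly optimal measurements improves the order of the
exponent.

Several questions remain. For $r=3,4$, the exponent of $1/\eps$ lies between
$1/6$ and $1/2$, and it could differ from its value for $r\geq5$. We do not
know whether the dependence on $\delta$ in Theorem~\ref{thm:softmin} is
optimal, or whether Theorem~\ref{thm:diamond} holds with three outcomes. We
have counted queries for fixed $r$, without optimizing the dependence on $r$ or
the number of other gates. Finally, our hard instances are not geometrically
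local. For multiclass quantum learning, it would be useful to identify
structural assumptions under which the cost is polynomial in $\beta$.

\appendix

\section{Proof of Proposition~\ref{prop:iteration}}
\label{app:iteration}

We repeatedly use Klein's lemma: if $\sum_mf_m(x)g_m(y)\geq0$ for all
eigenvalues $x$ of a Hermitian $X$ and $y$ of a Hermitian $Y$, then
$\sum_m\tr[f_m(X)g_m(Y)]\geq0$. It follows by expanding the trace in the two
eigenbases. Define
\begin{equation}
h(f)\coloneqq f-f\ln f,\qquad
\widetilde D(F\|M)\coloneqq\tr[F\ln F-F\ln M-F+M],\qquad
S_x\coloneqq H_x+A^\star=-\beta^{-1}\ln M_x^\star.
\end{equation}
Note that $0\leq h\leq1$ on $[0,2]$. Since
$A^\star=\sum_x(S_x-H_x)M_x^\star$ and $\|S_xM_x^\star\|\leq1$, we have
\begin{equation}
\|A^\star\|\leq2r,\qquad0\leq S_x\leq3rI.\label{eq:apriori}
\end{equation}
For a given stage, set $R\coloneqq\sum_xF_x-I$ and
\begin{equation}
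\mathcal E\coloneqq\frac1\beta\sum_{i,x}\lambda_i\widetilde D(F_x^i\|M_x^\star)
+\frac12\|R\|_2^2.
\end{equation}
We will show that, for $K^2\geq16r$ and a constant $C_1\geq1$ independent of
$K$,
\begin{align}
\mathcal E&\leq r\left(\frac1b-\frac1\beta\right)
+\frac{8r}{K^2}\|A-A^\star\|_2^2,\label{eq:progress}\\
\|A'-A^\star\|_2^2&\leq C_1\mathcal E.\label{eq:error-bound}
\end{align}

\subsection{Proof of Equation~\eqref{eq:progress}}

Let $\Psi(y)\coloneqq\int_y^\infty\varphi(t)\,dt$, which is convex, and let
\begin{equation}
g(U)\coloneqq\tr U+\frac1b\sum_x\tr\Psi(b(H_x+U)).
\end{equation}
The function $g$ is convex on Hermitian matrices. Its gradient for the inner
product $\tr[XY]$ is $I-\sum_x\varphi(b(H_x+U))$. By Klein's lemma,
$\|\varphi(X)-\varphi(Y)\|_2\leq2\|X-Y\|_2$, so the gradient is Lipschitz with
constant $L\coloneqq2rb$. Let $\ell_i$ be the tangent affine function of $g$ at
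$Y_i$.

We recall the standard analysis of accelerated gradient
descent~\cite{Nesterov2005,Tseng2008}. Put $a_i\coloneqq(i+1)/(2L)$,
$\alpha_i\coloneqq i(i+1)/(4L)$, and
$t_i\coloneqq a_i/\alpha_{i+1}=2/(i+2)$. Let $W_0\coloneqq A$ and
$W_{i+1}\coloneqq W_i-a_i\nabla g(Y_i)$. By induction,
Eq.~\eqref{eq:step} gives $Y_i=(1-t_i)X_i+t_iW_i$ and
$X_{i+1}=(1-t_i)X_i+t_iW_{i+1}$. Smoothness, the bound
$L\alpha_{i+1}t_i^2\leq1$, and $\ell_i\leq g$ imply that, for every Hermitian
$U$,
\begin{align}
\alpha_{i+1}g(X_{i+1})
&\leq\alpha_ig(X_i)+a_i\ell_i(W_{i+1})+\tfrac12\|W_{i+1}-W_i\|_2^2\\
&=\alpha_ig(X_i)+a_i\ell_i(U)+\tfrac12\|U-W_i\|_2^2-\tfrac12\|U-W_{i+1}\|_2^2.
\end{align}
Summing over $i$ and dividing by $\alpha_k$ yields
\begin{equation}
g(X_k)\leq\sum_i\lambda_i\ell_i(U)+\frac{4r}{K^2}\|U-A\|_2^2.\label{eq:nesterov}
\end{equation}

We compare both sides with the Lagrangian
\begin{equation}
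\mathcal L_b(F,U)\coloneqq\tr U+\sum_x\left(b^{-1}\tr h(F_x)-\tr[F_x(H_x+U)]\right).
\end{equation}
The function $y'\mapsto\Psi(y')+\varphi(y)y'$ is minimized at $y'=y$. Moreover,
$\Psi(y')\leq e^{-y'}$ and $\min_{y'}(e^{-y'}+fy')=h(f)$. Thus
$\Psi(y)+y\varphi(y)\leq h(\varphi(y))$, which gives
$\ell_i(U)\leq\mathcal L_b(F^i,U)$. For $U=A^\star+R$, it follows that
\begin{equation}
\sum_i\lambda_i\ell_i(U)\leq\sum_i\lambda_i\mathcal L_\beta(F^i,A^\star)
+r\left(\frac1b-\frac1\beta\right)-\|R\|_2^2.\label{eq:rhs}
\end{equation}
For $m\in(0,1]$, the tangent to $\Psi$ at $-\ln m\geq0$ gives
$\Psi(y)\geq h(m)-my$. By Klein's lemma and $\sum_xM_x^\star=I$,
\begin{equation}
g(X_k)\geq\mathcal L_b(M^\star,X_k)=\mathcal L_b(M^\star,A^\star)
\geq\mathcal L_\beta(M^\star,A^\star).\label{eq:lhs}
\end{equation}
Directly from the definitions,
$\mathcal L_\beta(M^\star,A^\star)-\mathcal L_\beta(F^i,A^\star)
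=\beta^{-1}\sum_x\widetilde D(F_x^i\|M_x^\star)$. Insert~\eqref{eq:rhs}
and~\eqref{eq:lhs} into~\eqref{eq:nesterov}, and use
$\|U-A\|_2^2\leq2\|A-A^\star\|_2^2+2\|R\|_2^2$ and $8r/K^2\leq1/2$. This
proves~\eqref{eq:progress}.

\subsection{Proof of Equation~\eqref{eq:error-bound}}

Substituting $H_x=-A^\star-\beta^{-1}\ln M_x^\star$ in~\eqref{eq:restart} shows
that $A^\star-A'$ is the Hermitian part of
\begin{equation}
-A^\star R+\frac1\beta\sum_{i,x}\lambda_i(\ln F_x^i-\ln M_x^\star)F_x^i.
\label{eq:difference}
\end{equation}
Let $f\in(0,2]$, $m\in[e^{-3r\beta},1]$, and
$u\coloneqq\ln(f/m)\leq3r\beta+1$. The elementary inequality
$u-1+e^{-u}\geq u^2/(2+\max\{u,0\})$ gives
\begin{equation}
f^2u^2\leq C\beta f(u-1+e^{-u})=C\beta\left(f\ln(f/m)-f+m\right).
\end{equation}
By~\eqref{eq:apriori} and Klein's lemma,
$\|(\ln F_x^i-\ln M_x^\star)F_x^i\|_2^2\leq C\beta\widetilde D(F_x^i\|M_x^\star)$.
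Applying the convexity of $\|\cdot\|_2^2$ to~\eqref{eq:difference}, with
$\|A^\star\|\leq2r$, proves~\eqref{eq:error-bound}.

\subsection{Completing the proof}

Choose $K^2=32rC_1$. Let $\Delta_j$ be the value of $\|A-A^\star\|_2^2$ at the
start of stage $j$, so that $\Delta_0\leq4r^2$. Equations~\eqref{eq:progress}
and~\eqref{eq:error-bound} give $\Delta_{j+1}\leq\Delta_j/4+C_1r2^{-j}$, and
hence $\Delta_j\leq C2^{-j}$. For $j\geq J_0\coloneqq\lceil\log_2\beta\rceil$
we have $b=\beta$, so that $\Delta_{j+1}\leq\Delta_j/4$ and
$\mathcal E\leq\Delta_j$. For $J=J_0+O(\log(2/\delta))$, the last stage
therefore has $\mathcal E\leq c\delta^2/\beta$, with $c$ as small as we wish.
The lengths of the first $J_0$ stages grow geometrically, so the total number
of steps is $O(\sqrt\beta\log(2/\delta))$.

It remains to analyze~\eqref{eq:round}. Since $G-I=-R(2I+R)^{-1}$ and
$R\geq-I$, we have $\|G-I\|\leq1$ and $\|G-I\|_2^2\leq2\mathcal E$. Thus
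$\|M_x-F_x\|_1\leq C\sqrt{\mathcal E}$. For $f,m\in(0,2]$, Taylor's theorem
gives $f\ln(f/m)-f+m\geq(f-m)^2/4$. By Klein's lemma and convexity,
$\|F_x-M_x^\star\|_2^2\leq4\beta\mathcal E$. So the average error is at most
$C\sqrt{\beta\mathcal E}\leq\delta$.

Every POVM $M'$ satisfies
$E(M')=\sum_x\tr[S_xM_x']-\tr A^\star\geq-\tr A^\star$. Hence $E(M)$ exceeds the
minimum by at most $\sum_x\tr[S_xM_x]$. Writing $G=I+(G-I)$ in
$\tr[S_xGF_xG]=\|S_x^{1/2}GF_x^{1/2}\|_2^2$, we find that
\begin{equation}
\tr[S_xM_x]\leq2\tr[S_xF_x]+C\|G-I\|_2^2.
\end{equation}
Finally,
$\beta\tr[S_xF_x^i]=\widetilde D(F_x^i\|M_x^\star)+\tr h(F_x^i)-\tr M_x^\star
\leq\widetilde D(F_x^i\|M_x^\star)+1$. The excess energy is therefore at most
$C(\mathcal E+1/\beta)\leq C/\beta$. \qed

\section{Proof of Lemma~\ref{lem:network}}
\label{app:network}

\subsection{Rational approximation}

We claim that, for each activation $f$ and each $N\geq2$, there is a rational
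function $f_N(y)=c_0+\sum_jc_j(y-z_j)^{-1}$, real on $\mathbb R$, such that
\begin{equation}
\sup_{|y|\leq N}|f(y)-f_N(y)|\leq\frac1N,\qquad
|c_0|+\sum_j\frac{|c_j|}{|\im z_j|^2}\leq C,\qquad
\sum_j|c_j|,\ |z_j|,\ \frac1{|\im z_j|}\leq N^C.\label{eq:rational}
\end{equation}
Since $f'$ is a Schwartz function, $f$ is a linear combination of $1$, $\tanh$,
and a Schwartz function $\psi$. For $\tanh$, truncate the expansion
$\tanh y=\sum_{j\geq0}[(y-i\omega_j)^{-1}+(y+i\omega_j)^{-1}]$, where
$\omega_j=\pi(j+1/2)$, after $O(N^2)$ terms. For $\psi$, we use the
Helffer--Sj\"ostrand formula~\cite[Section~2.2]{Davies1995}. Let
$\widetilde\psi(s+it)\coloneqq\chi(t)\sum_{j=0}^2\psi^{(j)}(s)(it)^j/j!$, where
$\chi$ is smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Then
\begin{equation}
\psi(y)=\frac1\pi\int_{|\im z|\leq1}\frac{\bar\partial\widetilde\psi(z)}{y-z}\,d^2z,
\qquad|\bar\partial\widetilde\psi(z)|\leq\frac{C|\im z|^2}{1+|\re z|^2}.
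\end{equation}
Restricting the integral to $|\re z|\leq CN$ and $|\im z|\geq1/(CN)$ changes it
by at most $1/(4N)$. Replace the restricted integral by a sufficiently fine
Riemann sum, and take its real part. This proves~\eqref{eq:rational}. The
number of poles will play no role.

Now replace every activation $f$ in the network by $f_N$. All nodes remain
Hermitian. By the resolvent identity and~\eqref{eq:rational},
$\|f_N(X)-f_N(X')\|\leq C\|X-X'\|$ for Hermitian $X$ and $X'$. The nodes of the
original network have norm at most $C2^D$. If $N$ exceeds this bound, induction
on the depth shows that each node changes by at most $C^D/N$. We choose
$N=2^{O(D)}/\xi$ so that this change is at most $\xi$.

\subsection{Linearization}

A \emph{realization} of a node $X$ is an identity
\begin{equation}
X=u^\dagger L^{-1}v,\qquad L=L_0\otimes I+\sum_xL_x\otimes H_x,
\end{equation}
valid on all instances. Here the matrices $L_0,\ldots,L_r$ and the column
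vectors $u,v$ are independent of the instance, and $u,v$ are tensored with $I$.
We track numbers $p,\kappa,\nu,\ell$ such that, on all instances,
\begin{equation}
\|u^\dagger L^{-1}\|^2,\ \|L^{-1}v\|^2\leq p,\qquad\|L^{-1}\|\leq\kappa,\qquad
\|u\|^2,\ \|v\|^2\leq\nu,\qquad\max_{0\leq x\leq r}\|L_x\|\leq\ell.
\end{equation}

An input $X$ is the upper right block of the inverse of
$\big(\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\big)$, and all four numbers
are then at most $2$.

For a linear combination $\sum_jc_jX_j$, take the direct sum of the matrices
$L$, with $u=\bigoplus_j\overline{\sqrt{c_j}}\,u_j$ and
$v=\bigoplus_j\sqrt{c_j}\,v_j$. Then we can take $p=\sum_j|c_j|p_j$,
$\nu=\sum_j|c_j|\nu_j$, $\kappa=\max_j\kappa_j$, and $\ell=\max_j\ell_j$.

For the resolvent of a Hermitian node $X$, the Schur complement formula gives
\begin{equation}
\begin{pmatrix}-L&v\\u^\dagger&-z\end{pmatrix}^{-1}
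=\begin{pmatrix}-L^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}L^{-1}v\\I\end{pmatrix}(X-z)^{-1}
\begin{pmatrix}u^\dagger L^{-1}&I\end{pmatrix}.
\end{equation}
The lower right block realizes $(X-z)^{-1}$, with
\begin{equation}
p'=\frac{p+1}{|\im z|^2},\qquad\kappa'=\kappa+\frac{p+1}{|\im z|},\qquad
\nu'=1,\qquad\ell'=\ell+|z|+\sqrt\nu.
\end{equation}

By these rules and~\eqref{eq:rational}, an activation replaces $p$ by at most
$C(p+1)$ and resets $\nu$ to at most $N^C$. A linear node at most doubles both.
Hence $p\leq2^{O(D)}$ and $\nu\leq2^DN^C$ at every node. Consequently, $\kappa$
and $\ell$ increase \emph{additively}, by $N^{O(1)}$ per layer. All four
numbers are thus $N^{O(1)}$.

A linear combination block-encodes $L/((r+1)\ell)$ with $r$ queries. We invert
this matrix, prepare the states proportional to $u$ and $v$ on the ancillas,
and amplify the result to normalization $4$. These operations take $N^{O(1)}$
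queries in total. \qed

\section{Proof of Lemma~\ref{lem:five}}
\label{app:five}

\subsection{Construction}

On the first factor of $\mathcal K$, let $T_l\coloneqq|l\rangle\!\langle l-1|$
for $l\geq2$, and let $T_1\coloneqq0$. With a subscript $j$ indicating the bit
of $s$ on which an operator acts, define
\begin{equation}
\begin{aligned}
a_1&\coloneqq I,&
a_2&\coloneqq2^{-1/4}\sum_{j=1}^nT_{n+j}\otimes|1\rangle\!\langle1|_j,\\
b_1&\coloneqq2^{-1/4}\sum_{j=1}^nT_{n+j}\otimes|0\rangle\!\langle0|_j,\qquad&
b_2&\coloneqq2^{-1/4}\sum_{j=1}^nT_{n+j}\otimes(\sigma_X)_j+\sum_{l\notin(n,2n]}T_l.
\end{aligned}
\end{equation}
Let $\mathcal D(W)\coloneqq\sum_{i=1}^2(a_iWa_i^\dagger-b_iWb_i^\dagger)$. Both
$\mathcal D$ and its adjoint $\mathcal D^*$ preserve block-diagonal operators.
On such operators,
\begin{equation}
\mathcal D(W)_l=W_l-U_lW_{l-1},\qquad
\mathcal D^*(W)_l=W_l-U_{l+1}W_{l+1},\label{eq:clock}
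\end{equation}
where terms with an index outside $\{1,\ldots,3n\}$ are zero.

Write $\mathcal K^2=\mathbb C^2\otimes\mathcal K$, and regard
$a\coloneqq(a_1\ a_2)$ and $b\coloneqq(b_1\ b_2)$ as maps
$\mathcal K^2\to\mathcal K$. Let
$\mathcal K'\coloneqq\mathcal K\oplus\mathcal K^2\oplus\mathcal K^2$ and
$\mathcal H\coloneqq\mathcal K'\oplus\mathcal K'$, and identify $\mathcal K$
with the first summand of the first copy of $\mathcal K'$. Using semicolons for
block columns, define $J_1:\mathcal K^2\to\mathcal H$ and
$J_2,\ldots,J_5:\mathcal K'\to\mathcal H$ by
\begin{equation}
J_1\coloneqq(a;I;I;b;\sigma_X;\sigma_Z),\quad
J_2\coloneqq(I;I),\quad J_3\coloneqq(I;-I),\quad
J_4\coloneqq(I;iI),\quad J_5\coloneqq(I;\omega).
\end{equation}
Here $\omega\coloneqq I\oplus(-I)\oplus iI$ on $\mathcal K'$, and the Pauli
matrices act on the factor $\mathbb C^2$ of $\mathcal K^2$. We have
$I\leq J_i^\dagger J_i\leq CI$ for each $i$. Let $P_i$ be the projection onto
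the range of $J_i$, and let
$\Gamma\coloneqq(\langle0|\otimes I)(J_1^\dagger J_1)^{-1}J_1^\dagger$.

For an operator $Y$ on $\mathcal K'\oplus\mathcal K'$, let $\Lambda(Y)$ be the
triple of diagonal blocks of $Y_{11}-Y_{22}$ with respect to the three summands
of $\mathcal K'$. For every $X$,
\begin{equation}
\Lambda(J_1XJ_1^\dagger)=\big(aXa^\dagger-bXb^\dagger,\;
X-\sigma_XX\sigma_X,\;X-\sigma_ZX\sigma_Z\big),\qquad
\Lambda(J_iXJ_i^\dagger)=0\quad(i\geq2).\label{eq:Lambda}
\end{equation}
Also $\Lambda(\Xi)=(\Xi,0,0)$.

\subsection{Proof of (i)}

Let $W$ be block diagonal with $W_l\coloneqq\min\{l/n,1\}Z_l$. By flatness,
$\|W\|\leq10$, and by~\eqref{eq:clock}, $\mathcal D(W)=\Xi$. Set
$X_1\coloneqq J_1(I\otimes W)J_1^\dagger$. By~\eqref{eq:Lambda}, the Hermitian
operator $Y\coloneqq\Xi-X_1$ satisfies $\Lambda(Y)=0$.

The three eigenvalues of $\omega$ are distinct. We can therefore solve
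$X-\omega X\omega^\dagger=Y_{11}-Y_{22}$ block by block, with $X$ Hermitian and
$\|X\|\leq C$. Set $X_5\coloneqq J_5XJ_5^\dagger$. The two diagonal blocks of
$Y-X_5$ are equal, so
$Y-X_5=I\otimes B_0+\sigma_X\otimes B_1+\sigma_Y\otimes B_2$ with Hermitian
$B_0,B_1,B_2$ of norm at most $C$. For $i=2,3,4$, the operator
$J_iB'J_i^\dagger$ equals $(I+\sigma_X)\otimes B'$, $(I-\sigma_X)\otimes B'$,
and $(I+\sigma_Y)\otimes B'$, respectively. These three $2\times2$ matrices
have the same real span as $I,\sigma_X,\sigma_Y$. This provides $X_2$, $X_3$,
and $X_4$.

\subsection{Proof of (ii)}

Let $\zeta\coloneqq\|\sum_iY_i-\Xi\|_1$, and write $Y_1=J_1XJ_1^\dagger$. Then
$V\coloneqq\Gamma Y_1\Gamma^\dagger$ is the upper left block of $X$. All the
spaces involved have dimensions within a factor of $10$ of one another, so
applying $\Lambda$ gives
\begin{equation}
\|aXa^\dagger-bXb^\dagger-\Xi\|_1+\|X-\sigma_XX\sigma_X\|_1
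+\|X-\sigma_ZX\sigma_Z\|_1\leq C\zeta.
\end{equation}
The last term controls the off-diagonal blocks of $X$, and the middle term
controls the difference of its diagonal blocks. Thus
$\|X-I\otimes V\|_1\leq C\zeta$, and hence
$\|\mathcal D(V)-\Xi\|_1\leq C\zeta$.

Let $G$ be block diagonal with $G_l\coloneqq\min\{1,(3n+1-l)/n\}Z_l$, so that
$\|G\|\leq10$. Since $U_{l+1}Z_{l+1}=Z_l$, Eq.~\eqref{eq:clock} shows that
$\mathcal D^*(G)_l$ is zero for $l\leq2n$ and equals $\widehat Z/n$ for $l>2n$.
With the normalized trace on $\mathcal K$, it follows that
\begin{equation}
\score(Y_1)=3n\re\tr[G\,\mathcal D(V)],\qquad w(Z)=3n\tr[G\,\Xi].
\end{equation}
These numbers differ by at most $30n\|\mathcal D(V)-\Xi\|_1\leq Cn\zeta$. \qed

\section{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

\subsection{A change of frame}

Let $\eta\in(0,1/20]$ be a sufficiently small constant. In each of the two
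cases, we will specify operators $0\leq S_x\leq I$ and $0<R_0\leq4I$ that are
independent of $Z$, and a Hermitian operator $R_1$ that is linear in $\Xi$. Put
$\Theta\coloneqq R_0^{-1/2}R_1R_0^{-1/2}$. In both cases, $2\Theta$ will be a
product of fixed contractions and one copy of $n\Xi/10$, possibly tensored with
an identity. Let $\pi$ be the Taylor polynomial of $\sqrt{1+t}$ of degree
$O(\log(1/\eps))$ that has error at most $\eps$ on $[-1/2,1/2]$. Define
\begin{equation}
B\coloneqq R_0^{1/2}\pi(\Theta),\qquad H_x\coloneqq B^\dagger S_xB/16.
\end{equation}
As a polynomial in $2\Theta$, the operator $\pi(\Theta)$ has coefficients of
$\ell_1$ norm at most $2$. This gives part~(i) and $\|H_x\|\leq1$.

The invertible matrix $B_0\coloneqq R_0^{1/2}(I+\Theta)^{1/2}$ satisfies
$B_0B_0^\dagger=R_0+R_1$ and $\|B-B_0\|\leq2\eps$. Suppose that
$R_0+R_1=\sum_xN_x^\circ$ with $N_x^\circ\geq0$. Then the operators
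$B_0^{-1}N_x^\circ(B_0^{-1})^\dagger$ form a POVM with energy at most
$\sum_x\tr[S_xN_x^\circ]/16+C\eps$. Hence, for every $\eps$-optimal $M$, the
operators $N_x\coloneqq BM_xB^\dagger\geq0$ satisfy
\begin{equation}
\Big\|\sum_xN_x-R_0-R_1\Big\|\leq C\eps,\qquad
\sum_x\tr[S_xN_x]\leq\sum_x\tr[S_xN_x^\circ]+C\eps.\label{eq:frame}
\end{equation}
For every POVM, we also have $\|N_x\|\leq16$. By Lemma~\ref{lem:five}(ii), it
suffices to extract from~\eqref{eq:frame} operators $Y_i=P_iY_iP_i$ with
\begin{equation}
\Big\|\sum_iY_i-\Xi\Big\|_1\leq C\rho,\label{eq:goal}
\end{equation}
where $Y\coloneqq Y_1$ is a fixed affine function of $N_1$ of the required
norm. Below, the $X_i$ are the operators from Lemma~\ref{lem:five}(i), and
$P^\perp\coloneqq I-P$. We use the following consequence of the
Cauchy--Schwarz inequality, valid for $N\geq0$ and projections $P,Q$:
\begin{equation}
\|PNQ\|_1\leq\sqrt{\tr[PN]\tr[QN]}.\label{eq:CS}
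\end{equation}

\subsection{Five outcomes}

On $\mathcal H$, take
\begin{equation}
S_x\coloneqq P_x^\perp,\qquad R_0\coloneqq\sum_xP_x,\qquad R_1\coloneqq\eta\,\Xi.
\end{equation}
Since $P_2+P_3=I$, we have $I\leq R_0\leq4I$. The operators
$N_x^\circ\coloneqq P_x+\eta X_x$ are positive semidefinite for small $\eta$,
they sum to $R_0+R_1$, and $S_xN_x^\circ=0$. By~\eqref{eq:frame}
and~\eqref{eq:CS}, we get $\|N_x-P_xN_xP_x\|_1\leq C\sqrt\eps=C\rho$. So
$Y_x\coloneqq(P_xN_xP_x-P_x)/\eta$ satisfies~\eqref{eq:goal}. This proves
parts~(ii) and~(iii) for $r=5$.

\subsection{Three outcomes}

Here each outcome carries two of the subspaces. Put $\mu\coloneqq\rho^2$, so
that $\eps=\mu^3$, and put $P_6=X_6=0$. On $\mathcal H\oplus\mathcal H$, define
for $x=1,2,3$
\begin{equation}
p_x\coloneqq P_{2x-1}\oplus P_{2x},\qquad
q_x\coloneqq P_{2x}\oplus P_{2x-1},\qquad
\nu_x\coloneqq q_x+\mu q_x^\perp,\qquad
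\Xi'\coloneqq\begin{pmatrix}0&\Xi\\-\Xi&0\end{pmatrix}.
\end{equation}
Let $\phi_x\in\mathbb R^2$ be the unit vector at angle $2\pi x/3$, and let
$\psi_x$ be its rotation by $\pi/2$. For each $x$, the antisymmetric part of
$\psi_x\phi_x^T$ is
$\Omega\coloneqq\frac12\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)$.
On $\mathbb C^2\otimes(\mathcal H\oplus\mathcal H)$, take
\begin{equation}
S_x\coloneqq\psi_x\psi_x^T\otimes(p_x^\perp+\mu p_x),\qquad
R_0\coloneqq\sum_x\left(\phi_x\phi_x^T\otimes\nu_x
+\mu^2\psi_x\psi_x^T\otimes p_x\right),\qquad
R_1\coloneqq\eta\mu\,\Omega\otimes\Xi'.
\end{equation}
Then $\mu I\leq R_0\leq3I$, so $2\Theta$ has the required form.

Any Hermitian operators $N_1,N_2,N_3$ on this space can be written as
\begin{equation}
N_x=\phi_x\phi_x^T\otimes A_x+\psi_x\phi_x^T\otimes K_x
+\phi_x\psi_x^T\otimes K_x^\dagger+\psi_x\psi_x^T\otimes D_x.\label{eq:blocks}
\end{equation}
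The three matrices $\phi_x\phi_x^T$ form a basis of the symmetric $2\times2$
matrices, and $\Omega$ completes them to a basis of all $2\times2$ matrices. In
this basis, the coefficients of $\sum_xN_x$ are
\begin{equation}
A_x+\Sigma_x\ \text{ for }\phi_x\phi_x^T,\qquad
\sum_x(K_x-K_x^\dagger)\ \text{ for }\Omega,\label{eq:coefficients}
\end{equation}
where $\Sigma_x$ is a fixed real linear combination of the operators
$K_y+K_y^\dagger$ and $D_y$.

We first construct the operators $N_x^\circ$. In~\eqref{eq:blocks}, take
\begin{equation}
K_x^\circ\coloneqq\eta\mu\begin{pmatrix}0&X_{2x-1}\\-X_{2x}&0\end{pmatrix},
\qquad D_x^\circ\coloneqq\mu^2p_x.
\end{equation}
Then $K_x^\circ=p_xK_x^\circ q_x$ and
$\sum_x(K_x^\circ-K_x^{\circ\dagger})=\eta\mu\,\Xi'$.
By~\eqref{eq:coefficients}, the condition $\sum_xN_x^\circ=R_0+R_1$ determines
Hermitian operators $A_x^\circ$, and $\|A_x^\circ-\nu_x\|\leq C\eta\mu$. For
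small $\eta$, we have $A_x^\circ\geq q_x/2$ and $\|K_x^\circ\|\leq\mu/2$, which
imply that $N_x^\circ\geq0$. Moreover, $\sum_x\tr[S_xN_x^\circ]\leq3\mu^3$.

Now let the $N_x$ come from an $\eps$-optimal POVM, and expand them as
in~\eqref{eq:blocks}. The second inequality in~\eqref{eq:frame} gives
\begin{equation}
\tr[p_x^\perp D_x]\leq C\mu^3,\qquad\tr D_x\leq C\mu^2.
\end{equation}
Since $\tr A_x\leq16$, Eq.~\eqref{eq:CS} implies that $\|K_x\|_1\leq C\mu$ and
$\|p_x^\perp K_x\|_1\leq C\mu^{3/2}$. Comparing the coefficients of
$\phi_x\phi_x^T$ in the first inequality of~\eqref{eq:frame} now gives
$\|A_x-\nu_x\|_1\leq C\mu$, and so $\tr[q_x^\perp A_x]\leq C\mu$. Another
application of~\eqref{eq:CS} yields $\|K_xq_x^\perp\|_1\leq C\mu^{3/2}$.
Altogether,
\begin{equation}
\|K_x-p_xK_xq_x\|_1\leq C\mu^{3/2}.
\end{equation}
Set $\widetilde K_x\coloneqq p_xK_xq_x/(\eta\mu)$. Comparing the coefficients
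of $\Omega$, we obtain
\begin{equation}
\Big\|\sum_x(\widetilde K_x-\widetilde K_x^\dagger)-\Xi'\Big\|_1
\leq C\sqrt\mu=C\rho.
\end{equation}
Taking the upper right block gives~\eqref{eq:goal}, with
$Y_{2x-1}\coloneqq(\widetilde K_x)_{12}$ and
$Y_{2x}\coloneqq-((\widetilde K_x)_{21})^\dagger$. By the choice of $p_x$ and
$q_x$, we have $Y_i=P_iY_iP_i$, and in particular $Y_6=0$. The operator $Y_1$
is a fixed linear function of $N_1$, and $\|Y_1\|\leq C/\mu$. This proves
part~(ii) for $r=3$. \qed

\section{Proof of Theorem~\ref{thm:diamond}}
\label{app:diamond}

The proof exploits the fact that the $\ell^p$ spectrum of a random walk on a
tree-like graph depends on $p$~\cite{FTP1983}.

\subsection{Nonuniqueness in infinite dimensions}

Consider the free product $\mathbb G\coloneqq\mathbb Z_3*\mathbb Z_3*\mathbb Z_3$,
with generators $u_1,u_2,u_3$, acting on $\ell^2(\mathbb G)$ by left
translation. Its elements are reduced words in the six letters $u_j^{\pm1}$,
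with adjacent letters having different indices $j$. Let $\Pi_{j,a}$, for
$a=0,1,2$, be the spectral projections of $u_j$. For small $t>0$, define a POVM
with nine outcomes $x=(j,a)$ by
\begin{equation}
M_{j,a}\coloneqq\tfrac13\left(tI+(1-3t)\Pi_{j,a}\right).\label{eq:tree-povm}
\end{equation}
Let $\mathcal S$ be the real Banach space of Hermitian operators in the
Schatten $4$-class, with the usual unnormalized norm. The map
\begin{equation}
\mathcal F(X)\coloneqq\sum_xe^{\ln M_x+X}-I
=\sum_x\left(e^{\ln M_x+X}-e^{\ln M_x}\right)\label{eq:F-map}
\end{equation}
is analytic from $\mathcal S$ to $\mathcal S$, because every monomial in the
power series of the right side contains $X$. We claim that, for small $t$, the
equation $\mathcal F(X)=0$ has a nonzero solution with $\|X\|\leq1$.

The derivative of $\mathcal F$ at zero is
$\Phi(X)=\sum_x\int_0^1M_x^sXM_x^{1-s}\,ds$. For fixed $j$, the three terms
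$x=(j,\cdot)$ together multiply $\Pi_{j,a}X\Pi_{j,a'}$ by $1/3$ if $a=a'$, and
by $\gamma/3$ otherwise, where $\gamma\coloneqq t+2(1-3t)/\ln(1/t-2)$. Hence
\begin{equation}
\Phi=\gamma\id+(1-\gamma)\Phi_0,\qquad
9\Phi_0(X)=3X+\sum_{|g|=1}gXg^{-1},
\end{equation}
and $\gamma\to0$ as $t\to0$.

Let $\chi_j$ be the projection onto the words that do not begin with
$u_j^{\pm1}$. Let $\mathbb G_{j,l}$ be the set of the $2\cdot4^{l-1}$ words of
length $l$ that end with $u_j^{\pm1}$. For $Y=\chi_jY\chi_j$ in $\mathcal S$,
define
\begin{equation}
\mathcal T_j(Y)\coloneqq\sum_{l\geq1}c_l\sum_{g\in\mathbb G_{j,l}}gYg^{-1},
\qquad c_l\coloneqq l\,(-1/2)^{l-1}.
\end{equation}
For fixed $l$, the terms have orthogonal supports, since $gYg^{-1}$ is
supported on words with prefix $g$. So the norm of $\mathcal T_j$ is at most
$\sum_l|c_l|(2\cdot4^{l-1})^{1/4}<\infty$. Multiplying a nonempty word on the
left by the six letters gives one shorter word, one word of the same length,
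and four longer words. In $9\Phi_0(\mathcal T_j(Y))$, the coefficient of
$gYg^{-1}$ for $g\in\mathbb G_{j,l}$ is therefore
$c_{l-1}+4c_l+4c_{l+1}=0$. The coefficient of $Y$ is $2c_1=2$, and no other
terms occur. Thus
\begin{equation}
9\Phi_0(\mathcal T_j(Y))=2Y.
\end{equation}

Split $\ell^2(\mathbb G)$ into four summands, namely the empty word $e$ and the
three possible indices of the first letter. Assign each block of a given
$Y\in\mathcal S$ to the least $j$ that labels neither its row nor its column.
This writes $Y=\sum_jY_j$ with Hermitian $Y_j=\chi_jY_j\chi_j$, and so
$\mathcal T(Y)\coloneqq\frac92\sum_j\mathcal T_j(Y_j)$ is a bounded right
inverse of $\Phi_0$. However, $\Phi_0$ is not injective: it annihilates
$\mathcal T_1(|e\rangle\!\langle e|)-\mathcal T_2(|e\rangle\!\langle e|)\neq0$.

Fix $t$ so small that $\Phi\mathcal T$ is invertible. Then $\Phi$ has a bounded
right inverse. If $\Phi$ were injective, it would be bijective, and then so
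would $\mathcal T$ and $\Phi_0$, a contradiction. So $\Phi$ is surjective and
has a nonzero complemented kernel. By the implicit function theorem,
$\mathcal F^{-1}(0)$ is, near zero, a manifold modeled on this kernel. This
proves the claim.

\subsection{Passing to finite dimensions}

Fix such a solution $X$. From now on, constants may depend on $t$ and $X$. Let
$X_N$ retain the $N$ eigenvalues of $X$ of largest modulus. Since
$X\in\mathcal S$, we have $\|X-X_N\|\leq CN^{-1/4}$, and hence
$\|\mathcal F(X_N)\|\leq CN^{-1/4}$.

Let $\mathcal V_l$ be the span of the translates of the range of $X_N$ by words
of length at most $l$. On $\mathcal V_{l+1}$, let $\widetilde u_j$ agree with
$u_j$ on the $u_j$-invariant subspace
$\mathcal V_l+u_j\mathcal V_l+u_j^2\mathcal V_l$, and let it be the identity on
the orthogonal complement. Then $\widetilde u_j$ is unitary and
$\widetilde u_j^3=I$. Define the POVM $\widetilde M$ and the map
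$\widetilde{\mathcal F}$ from the $\widetilde u_j$ as in~\eqref{eq:tree-povm}
and~\eqref{eq:F-map}. The operator $\ln M_{j,a}$ is a linear combination of
$I,u_j,u_j^2$, and every monomial in~\eqref{eq:F-map} contains $X_N$. Therefore
the monomials of degree at most $l$ in $\mathcal F(X_N)$ and in
$\widetilde{\mathcal F}(X_N)$ coincide. The remaining ones have total norm at
most $C^l/l!$, which is at most $1/N$ for some $l=o(\log N)$. We have obtained
a space of dimension at most $7^{l+1}N=N^{1+o(1)}$ on which
\begin{equation}
S\coloneqq\sum_xe^{\ln\widetilde M_x+X_N}\qquad\text{satisfies}\qquad
\|S-I\|\leq CN^{-1/4}.
\end{equation}

Define the POVM $M_x'\coloneqq S^{-1/2}e^{\ln\widetilde M_x+X_N}S^{-1/2}$. For
large $N$, all these positive operators are bounded below by $cI$, and the
logarithm is Lipschitz in operator norm on such operators. Thus
\begin{equation}
\|\ln M_x'-\ln\widetilde M_x-X_N\|\leq CN^{-1/4},\qquad
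\|M_x'-\widetilde M_x\|\geq c,\label{eq:far}
\end{equation}
where the second bound follows from the first and $\|X_N\|=\|X\|>0$. Consider
the two instances
\begin{equation}
H_x\coloneqq-\beta^{-1}\ln\widetilde M_x,\qquad
H_x'\coloneqq-\beta^{-1}(\ln M_x'-X_N).
\end{equation}
Their norms are at most $1/2$ once $\beta$ exceeds a constant $\beta_1\geq1$.
By uniqueness in finite dimensions, their softmin thermal measurements are
$\widetilde M$ and $M'$, with $A^\star=0$ and $A^\star=-X_N/\beta$,
respectively. The block-encodings
$\sigma_Z\otimes H+\sigma_X\otimes\sqrt{I-H^2}$ of $H_x$ and $H_x'$ differ by
$O(N^{-1/4})$ in norm. The channels implemented by a $T$-query algorithm on the
two instances therefore differ by $O(TN^{-1/4})$ in diamond norm. If $\delta_1$
is small enough, Eq.~\eqref{eq:far} forces $T\geq cN^{1/4}$. Given a large $d$,
take $N=\lceil d^{4/5}\rceil$ and pad both instances with a zero block. \qed

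\section{Proof of Theorem~\ref{thm:crypto}}
\label{app:crypto}

It suffices to treat $r=3$. Let $f$ be injective on $\{0,1\}^m$ and computable
in polynomial time. Put $n=2m$ and $k=1$. Independently choose efficiently
computable $n$-wise independent hash functions $h$ and $\chi$. The first maps
strings of the output length of $f$ to $\{0,1\}^m$, and the second maps
$\{0,1\}^m$ to $\{\pm1\}$. For $s=(y,y')\in\{0,1\}^m\times\{0,1\}^m$, define
\begin{equation}
Z(y,y')\coloneqq\frac1n\chi(y)(-1)^{y'\cdot h(f(y))},\qquad\text{so that}\qquad
\widehat Z(v,u)=\frac1n\sum_{y:\,h(f(y))=u}\chi(y)(-1)^{v\cdot y}.
\label{eq:crypto-Z}
\end{equation}
We have $w(Z)=n^{-2}$.

We first show that $Z$ is flat with probability at least $1/2$. After
$j\leq m$ Hadamard transforms, $nZ_l(s)$ is a sum of $2^j$ terms
$\pm2^{-j/2}\chi(y)$. After $m+j$ transforms, it is a sum over all $y$ of
$\pm2^{(j-m)/2}\chi(y)$ times the indicator that the first $j$ bits of
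$h(f(y))$ take prescribed values. In both cases, the term indexed by $y$
depends only on $\chi(y)$ and $h(f(y))$. Since $f$ is injective, the terms are
$n$-wise independent. They are also symmetric and bounded by $1$, and their
variances sum to $1$. For a sum $\Sigma$ of fully independent terms of this
kind, $\mathbb E\cosh\Sigma\leq e$. As $n$ is even, this gives
$\mathbb E\Sigma^n\leq e\,n!$, and the $n$th moment is the same under $n$-wise
independence. Hence $\Pr[|Z_l(s)|>10]\leq e\,10^{-n}$, and a union bound over
the $(n+1)2^n$ distinct values proves the assertion.

Apply Proposition~\ref{prop:reduction} with $\rho=c/n^3$. If $Z$ is flat, every
$\rho^6$-optimal POVM gives $\score(Y)\geq1/(2n^2)$. The operator $\Xi$ is
diagonal with efficiently computable entries, and the $J_i$ are sparse matrices
with efficiently computable rows and columns. All other operators in the
construction are obtained from these by sums, products, inverses, and square
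roots, the last two applied to positive operators with condition number
$\poly(n)$. So $B$, the $H_x$, and the matrices defining $\Gamma$ and
$\mathcal Y$ have block-encodings of polynomial size and exponentially small
error, with constant normalization for the $H_x$. We take Hermitian parts of
the approximate Hamiltonians and pad them with zeros to a dimension that is a
power of two. These changes rescale all energies by a constant factor, up to an
exponentially small error. Running the assumed algorithm with accuracy
$c\rho^6$ therefore implements a $\rho^6$-optimal POVM $M$ in polynomial time.

Running this algorithm coherently, flagging the outcome $1$, and uncomputing
gives a block-encoding of $M_1$. From it we obtain a block-encoding of
$\Gamma Y\Gamma^\dagger/\alpha$ for a known $\alpha=\poly(n)$. Given $s$,
choose $l\in(2n,3n]$ uniformly and apply the Hadamard test to the diagonal
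entry $(l,s)$. This produces a random sign $\varsigma(s)$. Up to an
exponentially small error, Eqs.~\eqref{eq:score} and~\eqref{eq:crypto-Z} give,
for flat $Z$,
\begin{equation}
\mathbb E_y\Big[\chi(y)\,\mathbb E_{v,\varsigma}\big[(-1)^{v\cdot y}\,
\varsigma(v,h(f(y)))\big]\Big]=\frac n\alpha\score(Y)\geq\frac1{2n\alpha},
\end{equation}
where $y$ and $v$ are uniform. Thus, for an inverse-polynomial fraction of the
inputs $y$, either $v\mapsto\varsigma(v,h(f(y)))$ or its negation predicts
$(-1)^{v\cdot y}$ with inverse-polynomial advantage. This predictor can be run
given $f(y)$ alone. The Goldreich--Levin theorem~\cite{GL1989} states that any
such randomized predictor yields, in polynomial time and with constant
probability, a list that contains $y$. Evaluating $f$ on the list identifies
$y$. \qed

\end{document}
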